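\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\textbf{Information Algebras with Linear Laws:\\Finite Models, Decidability and Conditional Independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call an inequality between two expressions in combination and extraction a linear law if its more informative side uses each argument at most once. Conditional independence is expressed by such laws. We show that, over a finite semilattice of domains and under any set of linear laws, every expression has one finite instance which determines all expressions that are always at least as informative. For finitely many linear laws the equational theory of information algebras is therefore decidable. For a quasi-separoid the instance can be taken in a finite set algebra whose partitions respect the order, though not necessarily the joins, of the domains. For database relations we deduce that finite and unrestricted implication coincide, and are decidable, when the premises are finitely many typed dependencies with Berge-acyclic bodies and the conclusion is any template dependency. Decidability fails for non-linear laws. Without idempotency, even the implication problem for conditional independence is undecidable.
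\end{abstract}

\tableofcontents

\section{Introduction and Overview}

An information algebra describes pieces of information which can be combined, and from which the part belonging to a domain can be extracted \citep{kohlas03}. Its purpose is generic inference. A scheme of local computation in the manner of \citet{shenoy90} is proved correct once, from the axioms, and can then be run in every model. In \citet{kohlas17} these proofs rest on an abstract relation of conditional independence, the \textit{quasi-separoid}, which weakens the separoid of \citet{dawid01}. \citet{kohlas18} seeks the concrete meaning of this relation by embedding information algebras into algebras of sets, and asks how much of the theory survives without idempotency.

Two basic questions are not answered by these works. Can one decide what follows from given independence assumptions? And can a law which does not follow be refuted by a finite example? Neighbouring theories suggest negative answers. Implication between conditional independence statements is undecidable for database relations \citep{herrmann95} and for discrete random variables \citep{li23,kuehne22}. Boolean algebras with three commuting quantifiers have an undecidable equational theory \citep{maddux80}.

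We show that for information algebras over finitely many domains both answers are positive, and for a much wider class of assumptions. These are the \textit{linear laws} of Section \ref{sec:alg}: inequalities whose more informative side uses no argument twice. The main result is that every such algebra can be approximated by finite algebras which obey \textit{all} of its linear laws (Section \ref{sec:approx}). As a consequence, under any linear laws, each inference problem has a single finite test instance. A scheme which recovers the required information on this instance does so in every algebra obeying the laws. For finitely many linear laws one can thus decide whether an equation holds, and even whether a given problem has any correct local computation scheme.

Section \ref{sec:set} turns to sets. For a quasi-separoid the test instance lies in a finite set algebra, provided that joins of domains need not be represented by joins of partitions. We then obtain a theorem on ordinary relations, where joins have their usual meaning. If the premises are typed dependencies with Berge-acyclic bodies, then a template dependency follows for all relations as soon as it follows for the finite ones. For finitely many premises this is decidable, and it becomes undecidable if cycles of length two are admitted.

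Section \ref{sec:ci} characterizes the conditional independence relations of information algebras by one rule. It also shows that idempotency is essential. A regular valuation algebra can have an independence relation which belongs to no set algebra, and the implication problem for such algebras is undecidable. Section \ref{sec:limits} shows that linearity cannot be dropped, and that the test instances cannot be computed in general.

The embedding used below is that of \citet{kohlas18}; see \citet{kohlasschmid20} for the commutative case. Implication for general template dependencies is undecidable \citep{gurevich82}. Earlier decidable cases of embedded multivalued dependencies include those with a fixed component \citep{sagiv82} and unconditional independence \citep{kontinen13}. \citet{baget15} decide entailment over unrestricted models for transitivity together with rules having one atom in the body, if the query is atomic or a safety condition holds. Equational theories of semilattices with operators are studied in \citet{kikot19}, and related to word rewriting in \citet{beklemishev18}. Our proof combines two older ideas. Higman's lemma yields finite quotients, as in \citet{ehrenfeucht83} and \citet{blok05}, and linear equations pass to algebras of subsets \citep{gautam57}. Neither applies directly, because extraction loses information while combination gains it, and idempotency is not a linear equation. We overcome this by recording which inputs each intermediate result has used. The test instances are analogous to the duals of trees of \citet{nesetril00}.

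\section{Information Algebras} \label{sec:alg}

\subsection{Domain-free Algebras}

Throughout, $(D;\leq)$ is a \textit{finite} join-semilattice of domains with greatest element $\top$. As in \citet{kohlas18}, an \textit{information algebra} over $D$ is an idempotent commutative semigroup $(\Psi;\cdot)$ with unit $1$ and null element $0$, together with extraction maps $\epsilon_x:\Psi\to\Psi$ for $x\in D$, such that
\begin{description}
\item[E1] $\epsilon_x(0)=0$,
\item[E2] $\psi\cdot\epsilon_x(\psi)=\psi$,
\item[E3] $\epsilon_x(\epsilon_x(\phi)\cdot\psi)=\epsilon_x(\phi)\cdot\epsilon_x(\psi)$,
\item[E4] each $\psi$ has a \textit{support}, that is, a domain $x$ with $\epsilon_x(\psi)=\psi$,
\item[E5] each domain above a support of $\psi$ is a support of $\psi$.
\end{description}
Different domains may have the same extraction map. We write $\phi\leq\psi$ for $\phi\cdot\psi=\psi$. In this \textit{information order} combination is the supremum, $1$ is least and $0$ is greatest. By \citet[Section 2.1]{kohlas18}, each $\epsilon_x$ is monotone, $\epsilon_x(1)=1$, and
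\begin{equation} \label{eq:absorb}
\epsilon_x\epsilon_y=\epsilon_y\epsilon_x=\epsilon_x \quad\text{for } x\leq y, \qquad \epsilon_\top=\mathrm{id}.
\end{equation}
Conversely, (\ref{eq:absorb}) implies E4 and E5. So the information algebras over $D$ form a variety.

\subsection{Quasi-Separoids}

A ternary relation $x\bot y\vert z$ on $D$ is a \textit{quasi-separoid} if
\begin{description}
\item[C1] $x\bot y\vert y$,
\item[C2] $x\bot y\vert z$ implies $y\bot x\vert z$,
\item[C3] $x\bot y\vert z$ and $w\leq y$ imply $x\bot w\vert z$,
\item[C4] $x\bot y\vert z$ implies $x\bot y\vee z\vert z$.
\end{description}
An algebra \textit{over} this quasi-separoid has to satisfy the \textit{extraction} and \textit{combination properties}
\[
\epsilon_y(\phi)=\epsilon_y\epsilon_z(\phi),\qquad
\epsilon_z(\phi\cdot\psi)=\epsilon_z(\phi)\cdot\epsilon_z(\psi)
\]
whenever $x\bot y\vert z$, $\phi$ has support $x$ and $\psi$ has support $y$. For any information algebra $\Psi$ define
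\begin{equation} \label{eq:ci}
x\bot_\Psi y\vert z \quad\text{iff}\quad
\epsilon_{x\vee z}\epsilon_{y\vee z}=\epsilon_{y\vee z}\epsilon_{x\vee z}=\epsilon_z .
\end{equation}
We call $\bot_\Psi$ the \textit{independence relation} of $\Psi$. The following fact, implicit in \citet{kohlas18}, justifies the name.

\begin{lemma} \label{le:ci}
The relation $\bot_\Psi$ is a quasi-separoid, and $\Psi$ is an algebra over a quasi-separoid $\bot$ iff $\bot$ is contained in $\bot_\Psi$.
\end{lemma}

\begin{proof}
C1, C2 and C4 are immediate from (\ref{eq:absorb}) and (\ref{eq:ci}). Suppose $x\bot_\Psi y\vert z$ and put $a=x\vee z$, $b=y\vee z$. If $z\leq c\leq b$, then $\epsilon_a\epsilon_c=\epsilon_a\epsilon_b\epsilon_c=\epsilon_z$, and likewise $\epsilon_c\epsilon_a=\epsilon_z$. This gives C3. The extraction property follows from $\epsilon_y\epsilon_x=\epsilon_y\epsilon_b\epsilon_a\epsilon_x=\epsilon_y\epsilon_z\epsilon_x$. For $\phi,\psi$ with supports $x,y$, E3 gives $\epsilon_a(\phi\cdot\psi)=\phi\cdot\epsilon_a\epsilon_b(\psi)=\phi\cdot\epsilon_z(\psi)$. Applying $\epsilon_z$ yields the combination property.

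Conversely, let $\Psi$ be an algebra over $\bot$ and $x\bot y\vert z$. Then $a\bot b\vert z$ by C2 and C4, so $\epsilon_b\epsilon_a=\epsilon_b\epsilon_z\epsilon_a=\epsilon_z$. The other equation follows by symmetry.
\end{proof}

\subsection{Schemes and Linear Laws}

A \textit{scheme} is a term built from variables $\xi_i$ and the constant $1$ by combination and extraction. We leave out the constant $0$, since every term containing it has the value $0$. Schemes are monotone in each variable.

\begin{definition}
\textit{Linear Law:} A scheme is linear if no variable occurs in it twice. A law is an inequality $r\leq s$ between schemes, required for all values of the variables. It is linear if $s$ is linear. The scheme $r$ is arbitrary.
\end{definition}

An equation between linear schemes is a pair of linear laws. Examples are E3, the equations (\ref{eq:absorb}) and (\ref{eq:ci}), and the equations $\epsilon_x\epsilon_y=\epsilon_{x\wedge y}$ of commutative information algebras. Others are the combination property for any number of factors, and the assertion that message passing towards the root of a given tree computes the correct result. E2 is the linear law $\epsilon_x(\xi)\leq\xi$.

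For a set $\Lambda$ of laws, $\Lambda\models r\leq s$ means that $r\leq s$ holds in every information algebra over $D$ which satisfies $\Lambda$.

\section{Finite Approximation} \label{sec:approx}

\subsection{Messages and Contexts}

We use the lemma of \citet{higman52} in this form: every infinite sequence of words over a finite alphabet has an infinite subsequence in which each word is a scattered subword of the next.

\begin{lemma} \label{le:higman}
Every infinite sequence of linear schemes with the same finite set of variables has an infinite subsequence such that $s_1\geq s_2\geq\cdots$ holds in all information algebras over $D$.
\end{lemma}

\begin{proof}
Without variables all schemes have the value $1$. Otherwise we can remove the constant $1$. A linear scheme in $k$ variables is then a binary tree whose leaves are labelled bijectively by the variables, with a word of extraction maps at each of its $2k-1$ nodes. There are finitely many labelled trees, so we may assume that all schemes have the same one. Apply Higman's lemma at each node in turn. In the remaining subsequence each scheme arises from its predecessor by inserting extraction maps. By E2 and monotonicity this can only lower its value.
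\end{proof}

Fix an information algebra $\Psi$ with $0\neq1$, elements $\psi_1,\ldots,\psi_n$, and a linear scheme $t$ with exactly the variables $\xi_1,\ldots,\xi_n$. Put $\theta=t(\psi_1,\ldots,\psi_n)$.

A \textit{message} is a pair $\mu=(I,\bar\mu)$, where $I\subseteq\{1,\ldots,n\}$ and $\bar\mu\in\Psi$ is the value at $(\psi_i)_{i\in I}$ of some linear scheme with exactly the variables $\xi_i$, $i\in I$. We call $I$ the \textit{type} of $\mu$. The only message of empty type is the \textit{unit message} $(\emptyset,1)$. Two messages are \textit{disjoint} if their types are. We put
\[
\epsilon_x(I,\bar\mu)=(I,\epsilon_x(\bar\mu)),\qquad
(I,\bar\mu)\cdot(J,\bar\nu)=(I\cup J,\bar\mu\cdot\bar\nu)\quad\text{if } I\cap J=\emptyset .
\]
Thus a linear scheme can be applied to pairwise disjoint messages, and the result is a message.

A \textit{context} of type $I$ is a map $\gamma:\Psi\to\Psi$ of the form $\gamma(\omega)=c(\omega,(\psi_j)_{j\notin I})$, where $c$ is a linear scheme with exactly the variables $\xi_0$ and $\xi_j$, $j\in\{1,\ldots,n\}\setminus I$. For a message $\mu$ let
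\[
C(\mu)=\{\gamma:\gamma\text{ is a context of the type of $\mu$ and }\theta\leq\gamma(\bar\mu)\}.
\]
These are the ways to recover $\theta$ from $\mu$ and the inputs not yet used. Write $\mu\preceq\nu$ if $\mu$ and $\nu$ have the same type and $C(\mu)\subseteq C(\nu)$. This is a preorder.

\begin{lemma} \label{le:pre}
\
\begin{enumerate}
\item If $\mu,\nu$ have the same type and $\bar\mu\leq\bar\nu$, then $\mu\preceq\nu$.
\item If $\mu\preceq\mu'$, then $\epsilon_x(\mu)\preceq\epsilon_x(\mu')$, and $\mu\cdot\nu\preceq\mu'\cdot\nu$ for every $\nu$ disjoint from $\mu$.
\item The preorder $\preceq$ has finitely many equivalence classes.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) Contexts are monotone.

2.) Let $I,J$ be the types of $\mu,\nu$. If $\gamma$ is a context of type $I$, so is $\gamma\circ\epsilon_x$. If $\gamma$ is a context of type $I\cup J$, then $\omega\mapsto\gamma(\omega\cdot\bar\nu)$ is a context of type $I$. Both claims follow.

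3.) Otherwise there are messages $\mu_1,\mu_2,\ldots$ of one type with pairwise different sets $C(\mu_i)$. By Lemma \ref{le:higman} we may assume $\bar\mu_1\geq\bar\mu_2\geq\cdots$. Then $C(\mu_1)\supsetneq C(\mu_2)\supsetneq\cdots$. Choose $\gamma_i\in C(\mu_i)\setminus C(\mu_{i+1})$. A second application of Lemma \ref{le:higman} gives $i<j$ with $\gamma_j\leq\gamma_i$ pointwise. Hence
\[
\theta\leq\gamma_j(\bar\mu_j)\leq\gamma_i(\bar\mu_j)\leq\gamma_i(\bar\mu_{i+1}),
\]
which contradicts the choice of $\gamma_i$.
\end{proof}

\subsection{The Approximating Algebra}

For a set $S$ of messages let $\downarrow\!S$ be its downward closure under $\preceq$. A \textit{theory} is a downward closed set of messages which contains the unit message and is closed under products of disjoint messages. By Lemma \ref{le:pre} there are finitely many theories. Define
\begin{align*}
T\cdot T'&=\ \downarrow\!\{\mu\cdot\mu':\mu\in T,\ \mu'\in T'\text{ disjoint}\},\\
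\epsilon_x(T)&=\ \downarrow\!\{\epsilon_x(\mu):\mu\in T\}.
\end{align*}

\begin{lemma} \label{le:theories}
\
\begin{enumerate}
\item $T\cdot T'$ and $\epsilon_x(T)$ are theories. Combination of theories is the supremum with respect to inclusion, and its unit is $\{(\emptyset,1)\}$.
\item If $s$ is a linear scheme with exactly the variables $\xi_1,\ldots,\xi_k$, then
\[
s(T_1,\ldots,T_k)=\ \downarrow\!\{s(\mu_1,\ldots,\mu_k):\mu_i\in T_i\text{ pairwise disjoint}\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1.) Both sets are downward closed and contain the unit message. Let $\alpha,\beta$ be disjoint. If $\alpha\preceq\mu\cdot\mu'$ and $\beta\preceq\nu\cdot\nu'$ with $\mu,\nu\in T$ and $\mu',\nu'\in T'$, then these four messages are pairwise disjoint, because $\preceq$ preserves types. So $\alpha\cdot\beta\preceq(\mu\cdot\nu)\cdot(\mu'\cdot\nu')$ by Lemma \ref{le:pre}. Similarly, $\alpha\preceq\epsilon_x(\mu)$ and $\beta\preceq\epsilon_x(\nu)$ give
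\[
\alpha\cdot\beta\preceq\epsilon_x(\mu)\cdot\epsilon_x(\nu)\preceq\epsilon_x(\mu\cdot\nu).
\]
Hence both sets are theories. Since $T$ and $T'$ contain the unit message, $T\cdot T'$ contains both. It is clearly contained in every theory containing both. Finally, $\{(\emptyset,1)\}$ is the least theory.

2.) Use induction on $s$. The claim is clear for a variable and for $1$. The steps for extraction and combination follow from item 2 of Lemma \ref{le:pre}. In the second of these, two messages below $s_1(\mu_1,\ldots,\mu_l)$ and $s_2(\mu_{l+1},\ldots,\mu_k)$ are disjoint exactly if all the $\mu_i$ are pairwise disjoint.
\end{proof}

We come to the main theorem.

\begin{theorem} \label{th:approx}
Let $\Psi$ be an information algebra over the finite semilattice $D$, let $t(\xi_1,\ldots,\xi_n)$ be any scheme, and let $\psi_1,\ldots,\psi_n\in\Psi$. There are a finite information algebra $\Phi$ over $D$ and a monotone map $h:\Psi\to\Phi$ with the following properties.
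\begin{enumerate}
\item Every linear law which holds in $\Psi$ holds in $\Phi$.
\item $s(h(\phi_1),\ldots,h(\phi_k))\leq h(s(\phi_1,\ldots,\phi_k))$ for all schemes $s$ and all $\phi_i\in\Psi$.
\item $\epsilon_x(\phi)=\epsilon_x(\psi)$ implies $\epsilon_x(h(\phi))=\epsilon_x(h(\psi))$.
\item $t(h(\psi_1),\ldots,h(\psi_n))\leq h(\psi)$ implies $t(\psi_1,\ldots,\psi_n)\leq\psi$, for all $\psi\in\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $0=1$, take $\Phi=\Psi$. Otherwise give each occurrence of a variable in $t$ its own name, repeating the $\psi_i$ accordingly, and drop unused variables. We are then in the situation fixed above. Let $\Phi$ consist of the theories and a new null element $0$, with $\epsilon_x(0)=0$.

1.) Let $r\leq s$ be a linear law of $\Psi$, and let $\xi_1,\ldots,\xi_k$ be the variables of $s$. Every variable of $r$ is among them. Otherwise we could give it the value $0$ and all others the value $1$, and obtain $0\leq1$ in $\Psi$. If some $\xi_i$ has the value $0$ in $\Phi$, so has $s$, and the law holds. So consider theories $T_1,\ldots,T_k$.

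Let $r'$ be the linear scheme obtained from $r$ by renaming the $j$-th occurrence of $\xi_i$ as $\xi_{ij}$. By Lemma \ref{le:theories}, each $\alpha\in r(T_1,\ldots,T_k)$ satisfies $\alpha\preceq r'((\mu_{ij}))$ for pairwise disjoint messages $\mu_{ij}\in T_i$. Put $\mu_i=\prod_j\mu_{ij}$, an empty product being the unit message. Then $\mu_i\in T_i$, the $\mu_i$ are pairwise disjoint, and in $\Psi$ we have
\[
r'((\bar\mu_{ij}))\leq r(\bar\mu_1,\ldots,\bar\mu_k)\leq s(\bar\mu_1,\ldots,\bar\mu_k).
\]
The messages $r'((\mu_{ij}))$ and $s(\mu_1,\ldots,\mu_k)$ have the same type. Thus $\alpha\preceq s(\mu_1,\ldots,\mu_k)$, and $\alpha\in s(T_1,\ldots,T_k)$. This proves item 1. In particular E2, E3 and (\ref{eq:absorb}) hold in $\Phi$, so $\Phi$ is an information algebra.

2.) Define
\[
h(\psi)=\ \downarrow\!\{\mu:\bar\mu\leq\psi\}.
\]
Since combination in $\Psi$ is the supremum, the set in braces is closed under products. So $h(\psi)$ is a theory by Lemma \ref{le:pre}. The map $h$ is monotone, whence $h(\phi)\cdot h(\psi)\leq h(\phi\cdot\psi)$. If $\nu\preceq\mu$ and $\bar\mu\leq\psi$, then $\epsilon_x(\nu)\preceq\epsilon_x(\mu)$ and $\epsilon_x(\bar\mu)\leq\epsilon_x(\psi)$. Hence $\epsilon_x(h(\psi))\leq h(\epsilon_x(\psi))$. Item 2 follows by induction on $s$.

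3.) Apply $\epsilon_x$ to $\epsilon_x(h(\psi))\leq h(\epsilon_x(\psi))\leq h(\psi)$. This gives $\epsilon_x(h(\psi))=\epsilon_x(h(\epsilon_x(\psi)))$, which depends only on $\epsilon_x(\psi)$.

4.) We have $(\{i\},\psi_i)\in h(\psi_i)$. So the message $\tau=(\{1,\ldots,n\},\theta)$ belongs to $t(h(\psi_1),\ldots,h(\psi_n))$. If it belongs to $h(\psi)$, then $\tau\preceq\mu$ for some $\mu$ with $\bar\mu\leq\psi$. The identity map lies in $C(\tau)$, hence in $C(\mu)$. Therefore $\theta\leq\bar\mu\leq\psi$.
\end{proof}

\subsection{Test Instances and Local Computation}

\begin{theorem} \label{th:test}
Let $\Lambda$ be any set of linear laws over $D$ and $t(\xi_1,\ldots,\xi_n)$ any scheme. There are a finite information algebra $\Phi$ satisfying $\Lambda$ and elements $\phi_1,\ldots,\phi_n\in\Phi$ such that, for every scheme $s(\xi_1,\ldots,\xi_n)$,
\[
\Lambda\models t\leq s\quad\text{iff}\quad t(\phi_1,\ldots,\phi_n)\leq s(\phi_1,\ldots,\phi_n).
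\]
In particular, the variety defined by $\Lambda$ is generated by its finite members.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:approx} to the free algebra of this variety on generators $\psi_1,\ldots,\psi_n$, and put $\phi_i=h(\psi_i)$. The algebra $\Phi$ satisfies $\Lambda$, which gives one direction. If the inequality on the right holds, then $t(\phi_1,\ldots,\phi_n)\leq h(s(\psi_1,\ldots,\psi_n))$ by item 2. Item 4 shows that $t\leq s$ holds at the free generators, and hence in the whole variety.
\end{proof}

We call $(\Phi;\phi_1,\ldots,\phi_n)$ a \textit{test instance} for $t$ and $\Lambda$. Neither $t$ nor $s$ has to be linear. A set of schemes is \textit{regular} if it is accepted by a finite tree automaton.

\begin{theorem} \label{th:decide}
Given $D$ and a finite set $\Lambda$ of linear laws, one can decide
\begin{enumerate}
\item whether a given inequality or equation between schemes follows from $\Lambda$,
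\item whether, for a given scheme $t$ and a given regular set $S$ of schemes in $\xi_1,\ldots,\xi_n$, there is an $s\in S$ with $\Lambda\models t\leq s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from item 2 with one-element sets $S$. For item 2 we run two searches in parallel, as in \citet{mckinsey43}. The first enumerates the equational consequences of $\Lambda$ and the axioms, looking for $t\cdot s=s$ with $s\in S$. The second enumerates finite algebras satisfying $\Lambda$ together with elements $\phi_1,\ldots,\phi_n$. Such an algebra is a finite tree automaton for the set of all $s$ with $t(\phi_1,\ldots,\phi_n)\leq s(\phi_1,\ldots,\phi_n)$. So we can test whether this set is disjoint from $S$. If it is, the answer is negative. By Theorem \ref{th:test} one of the two searches succeeds.
\end{proof}

Consider the basic problem of inference, which is to compute
\[
t=\epsilon_x(\epsilon_{x_1}(\xi_1)\cdots\epsilon_{x_n}(\xi_n)).
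\]
A candidate solution is a scheme $s$ which is built from the factors $\epsilon_{x_i}(\xi_i)$, each used any number of times, and whose last operation is $\epsilon_x$. We always have $s\leq t$, so $s$ is correct iff $\Lambda\models t\leq s$. Label each result of $\epsilon_y$ by $y$, and each combination by the join of the labels of its factors. Given a set $F\subseteq D$ of domains on which computation is feasible, call $s$ \textit{local} if all labels lie in $F$. The local candidates form a regular set. Hence for every finite quasi-separoid it is decidable whether a correct local scheme exists.

\section{Set Algebras} \label{sec:set}

\subsection{Finite Interpretation of Quasi-Separoids}

Let $U$ be a set with equivalence relations $\equiv_x$, $x\in D$. Assume that $\equiv_y$ refines $\equiv_x$ for $x\leq y$ and that $\equiv_\top$ is equality. The subsets of $U$ form an information algebra, with intersection as combination and with the saturation maps
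\[
\sigma_x(X)=\{u\in U:u\equiv_x u'\text{ for some }u'\in X\}
\]
as extraction. We call it a \textit{set algebra} over $D$. Its information order is reverse inclusion. In this algebra $x\bot y\vert z$ means that $u\equiv_z u'$ implies $u\equiv_{x\vee z}v\equiv_{y\vee z}u'$ for some $v$. This is the usual conditional independence of the partitions belonging to $x\vee z$ and $y\vee z$, given the one belonging to $z$.

The next lemma is taken from \citet{kohlas18}. We include the short proof.

\begin{lemma} \label{le:embed}
Let $\Psi$ be an information algebra and $U=\Psi\setminus\{0\}$, and let $\phi\equiv_x\psi$ mean $\epsilon_x(\phi)=\epsilon_x(\psi)$. Then $f(\psi)=\{\alpha\in U:\psi\leq\alpha\}$ embeds $\Psi$ into the set algebra on $U$, and the two algebras have the same independence relation.
\end{lemma}

\begin{proof}
The map $f$ is injective and preserves combination, $1$ and $0$. By E1 and E2, no element of $U$ has the same extraction as $0$. If $\alpha\equiv_x\beta\geq\psi$, then $\alpha\geq\epsilon_x(\psi)$. If $\alpha\geq\epsilon_x(\psi)$, then $\alpha\equiv_x\epsilon_x(\alpha)\cdot\psi\geq\psi$. So $f(\epsilon_x(\psi))=\sigma_x(f(\psi))$.

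Independence passes from an algebra to its subalgebras. Conversely, let $x\bot_\Psi y\vert z$, $a=x\vee z$, $b=y\vee z$ and $\phi\equiv_z\psi$. For $\chi=\epsilon_a(\phi)\cdot\epsilon_b(\psi)$ we get $\epsilon_a(\chi)=\epsilon_a(\phi)\cdot\epsilon_z(\psi)=\epsilon_a(\phi)$, and likewise $\epsilon_b(\chi)=\epsilon_b(\psi)$.
\end{proof}

\begin{theorem} \label{th:set}
For every finite quasi-separoid and every scheme $t(\xi_1,\ldots,\xi_n)$ there is a finite set algebra over the quasi-separoid, with elements $X_1,\ldots,X_n$, which has the following property. A law $t\leq s(\xi_1,\ldots,\xi_n)$ holds in all information algebras over the quasi-separoid iff $s(X_1,\ldots,X_n)\subseteq t(X_1,\ldots,X_n)$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:ci} these algebras are defined by linear laws. Apply Lemma \ref{le:embed} to a test instance.
\end{proof}

We do not require $\equiv_{x\vee y}$ to be the intersection of $\equiv_x$ and $\equiv_y$. This identity is asserted in \citet{kohlas18} for the relations of Lemma \ref{le:embed}, but it can fail. In the algebra of subsets of $\{0,1\}^2$, the different sets $\{00,11\}$ and $\{01,10\}$ have the same extraction to each coordinate. No other construction can secure the identity in Theorem \ref{th:set}. Otherwise implication of conditional independence in relations would agree with implication in information algebras. The first is undecidable \citep{herrmann95}, and the second is decidable by Theorem \ref{th:decide}.

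\subsection{Dependencies in Relations}

Theorem \ref{th:approx} nevertheless applies to ordinary relations. Let $N$ be a finite set of attributes. We regard a relation as a nonempty set $U$ of rows, with the equivalence relations $\equiv_a$ of agreement in $a\in N$. Any set with such equivalence relations gives a table if each element is replaced by the tuple of its classes. Repeated rows play no role below. A \textit{typed dependency} is a sentence
\[
\forall (u_i)_{i\in B}\ \bigl(\beta\ \Rightarrow\ \exists (u_j)_{j\in H}\ \eta\bigr).
\]
Here $B\neq\emptyset$ and $H$ are disjoint finite sets. The \textit{body} $\beta$ and the \textit{head} $\eta$ are finite conjunctions of conditions $u_i\equiv_a u_j$ with $i\neq j$, and $\beta$ uses only indices from $B$. We view each condition as an edge with label $a$. Two parallel edges count as a cycle.

\begin{definition}
\textit{Acyclic Body and Head:} The body is acyclic if its edges form a forest. The head is acyclic if those of its edges which have both ends in $H$ form a forest.
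\end{definition}

A Berge-acyclic tableau, that is, one whose incidence graph of rows and symbols is a forest, gives an acyclic body: join the rows sharing a symbol by a path. So embedded join dependencies over Berge-acyclic hypergraphs have acyclic bodies, as do all inclusions between relational products of the $\equiv_a$. The head is always acyclic if $|H|\leq1$. This covers all template dependencies, and thus all embedded join and multivalued dependencies, as well as all functional dependencies.

\begin{theorem} \label{th:dep}
Let $\Sigma$ be a set of typed dependencies over $N$ with acyclic bodies and arbitrary heads. Let $\delta$ be a typed dependency with arbitrary body and acyclic head. If $\delta$ holds in all finite relations satisfying $\Sigma$, then it holds in all relations satisfying $\Sigma$. For finite $\Sigma$ this is decidable.
\end{theorem}

\begin{proof}
Let $D$ consist of the pairwise incomparable attributes, a least element $o$ and a greatest element $\top$. In a relation, let $\equiv_o$ hold between all rows. Edges labelled $o$ can then be added to a dependency without changing its meaning.

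\textit{Collect schemes.} Take a rooted tree with edge labels from $D$ and a scheme $\tau_j$ at each node $j$. Define $c_j=\tau_j\cdot\prod_k\epsilon_{a(k)}(c_k)$, where $k$ runs over the children of $j$ and $a(k)$ labels the edge from $j$ to $k$. The scheme $c_j$ at the root is the \textit{collect scheme}. Induction on the tree gives two facts about it, for any values of the variables.
\begin{description}
\item[(a)] In a set algebra, $u\in c_j$ iff there are rows $u_k\in\tau_k$ for all nodes $k$ which satisfy all edges and have $u_j=u$.
\item[(b)] In any information algebra, if $\phi_k\geq\tau_k$ for all nodes, and $\epsilon_a(\phi_k)=\epsilon_a(\phi_l)$ for each edge between $k$ and $l$ with label $a$, then $c_j\leq\phi_j$.
\end{description}
For (b), note that $c_k\leq\phi_k$ gives $\epsilon_{a(k)}(c_k)\leq\epsilon_{a(k)}(\phi_j)\leq\phi_j$.

\textit{The finite relation.} Suppose that $U$ satisfies $\Sigma$, and that rows $(u_i)_{i\in B}$ satisfy the body of $\delta$ but cannot be extended to satisfy its head. Replace each head edge inside $B$ by two edges with the same label through a new node of $H$. Then $H\neq\emptyset$. Add edges labelled $o$ so that $H$ becomes a tree, and choose a root $j_0$. For $j\in H$ let $\tau_j$ be the combination of all $\epsilon_a(\xi_i)$ such that an edge labelled $a$ joins $j$ to $i\in B$. Put $t=\epsilon_o(c_{j_0})$. By (a), in the set algebra on $U$ the value of $t$ at the singletons $\{u_i\}$ is $\emptyset$.

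Apply Theorem \ref{th:approx} to these data. Put $\phi_i=h(\{u_i\})$, fix $i_0\in B$, and let
\[
U'=\{\phi\in\Phi:\epsilon_o(\phi)=\epsilon_o(\phi_{i_0})\},\qquad
\phi\equiv_a\phi'\ \text{ iff }\ \epsilon_a(\phi)=\epsilon_a(\phi').
\]

\textit{$U'$ violates $\delta$.} By item 3 of Theorem \ref{th:approx}, the $\phi_i$ lie in $U'$ and satisfy the body. Suppose that elements $\phi_j\in U'$, $j\in H$, satisfy the head. Then (b) applies and gives
\[
t((\phi_i)_{i\in B})\leq\epsilon_o(\phi_{j_0})=\epsilon_o(\phi_{i_0})\leq h(\{u_{i_0}\}).
\]
By item 4 we get $\emptyset\leq\{u_{i_0}\}$ in the information order. This means $\{u_{i_0}\}\subseteq\emptyset$, which is absurd.

\textit{$U'$ satisfies $\Sigma$.} Take a member of $\Sigma$, with index sets $B'$ and $H'$. Add edges labelled $o$ so that its body is a tree and each node of $H'$ has a head edge to $B'$. For $j\in B'$ let $s_j$ be the collect scheme of the body with root $j$ and $\tau_k=\xi_k$. It is linear. For $j\in B'\cup H'$ define
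\[
r_j^0=\begin{cases}\xi_j&\text{if }j\in B',\\1&\text{if }j\in H',\end{cases}
\qquad\quad
r_j^{m+1}=r_j^m\cdot\prod\epsilon_a(r_k^m),
\]
where the product runs over the head edges at $j$, with label $a$ and other end $k$.

For $j\in B'$ and all $m$, the linear law $r_j^m\leq s_j$ holds in the set algebra on $U$. Indeed, by (a) a row in $s_j((X_k))$ is the $j$-th member of a family of rows $v_k\in X_k$ satisfying the body. This family extends to one satisfying the head. By induction on $m$, each row $v_l$ of the extended family lies in $r_l^m((X_k))$.

These laws therefore hold in $\Phi$. Let $\alpha_k\in U'$, $k\in B'$, satisfy the body. The values $r_j^m((\alpha_k))$ increase with $m$. Since $\Phi$ is finite, they reach final values $\chi_j$. For $j\in B'$ the laws and (b) give
\[
\alpha_j\leq\chi_j\leq s_j((\alpha_k))\leq\alpha_j .
\]
Along a head edge we have $\epsilon_a(\chi_k)\leq\chi_j$ and $\epsilon_a(\chi_j)\leq\chi_k$, hence $\epsilon_a(\chi_j)=\epsilon_a(\chi_k)$. The edges labelled $o$ show that all $\chi_j$ lie in $U'$. So the $\chi_j$ extend the $\alpha_k$ and satisfy the head.

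This proves the first claim. For finite $\Sigma$, search in parallel for a first-order proof of $\delta$ and for a finite counterexample.
\end{proof}

The shortest possible cycle in the bodies already destroys decidability. By \citet{herrmann95}, implication for functional and embedded multivalued dependencies is undecidable. The body of such a dependency says that two rows agree on some set of attributes. Two attributes $a,b$ of this set can be replaced by a new attribute $c$ if we add the functional dependencies $c\to a$, $c\to b$ and $ab\to c$. After repeating this step, the only cyclic bodies among the premises consist of two parallel edges.

\section{Conditional Independence} \label{sec:ci}

\subsection{The Chain Rule}

For a nonempty word $w=x_1\ldots x_k$ over $D$ put $\epsilon_w=\epsilon_{x_1}\cdots\epsilon_{x_k}$. Let $\mathcal R$ be a set of \textit{rules} $u\Rightarrow v$ between nonempty words, and $\Lambda(\mathcal R)$ the set of the linear laws $\epsilon_u(\xi)\leq\epsilon_v(\xi)$. We write $w\to^*w'$ if $w'$ arises from $w$ by steps of the following kinds:
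\begin{enumerate}
\item delete a letter, provided that the word stays nonempty,
\item insert a letter $y\geq x$ immediately before or after a letter $x$,
\item replace a factor $u$ by $v$, where $u\Rightarrow v$ is in $\mathcal R$.
\end{enumerate}

\begin{lemma} \label{le:words}
$\Lambda(\mathcal R)\models\epsilon_w(\xi)\leq\epsilon_{w'}(\xi)$ iff $w\to^*w'$.
\end{lemma}

\begin{proof}
The steps are sound by E2, (\ref{eq:absorb}) and monotonicity. For the converse, let $\Psi$ consist of the sets $L$ of nonempty words which are closed under the steps. Take union as combination, $\emptyset$ as unit, the set of all nonempty words as null element, and
\[
\epsilon_x(L)=\{v\text{ nonempty}:vx\in L\}.
\]
This set is again closed, and $\epsilon_u(L)$ consists of the nonempty $v$ with $vu\in L$. E1 is clear, step 1 gives E2, and steps 1 and 2 give (\ref{eq:absorb}). E3 holds because $\epsilon_x$ is idempotent and preserves unions. Step 3 gives $\Lambda(\mathcal R)$.

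Let $L=\{v:w\to^*v\}$. Then $\top w\in L$, so $\top\in\epsilon_w(L)$. If $\epsilon_w(L)\subseteq\epsilon_{w'}(L)$, then $\top w'\in L$, and hence $w'\in L$.
\end{proof}

For a set $\Sigma$ of statements $x\bot y\vert z$ take the rules
\[
(x\vee z)(y\vee z)\Rightarrow z,\qquad (y\vee z)(x\vee z)\Rightarrow z .
\]
The \textit{chain rule} infers $x'\bot y'\vert z'$ from $\Sigma$ if $(x'\vee z')(y'\vee z')\to^*z'$. Related chain arguments for relations go back to \citet{parker80} and \citet{sagiv82}. For information algebras they are complete.

\begin{theorem} \label{th:chain}
A statement follows from $\Sigma$ in all information algebras over $D$ iff it follows by the chain rule, and this is decidable. Moreover, the following are equivalent:
\begin{enumerate}
\item $\Sigma$ is the independence relation of an information algebra,
\item $\Sigma$ is the independence relation of a finite set algebra over $D$,
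\item $\Sigma$ is closed under the chain rule.
\end{enumerate}
\end{theorem}

\begin{proof}
For $z\leq a,b$ we always have $\epsilon_z=\epsilon_a\epsilon_b\epsilon_z\leq\epsilon_a\epsilon_b$. So a statement is equivalent to the laws given by its two rules. The steps are invariant under reversal of words, so that one derivation gives both laws. The first claim now follows from Lemma \ref{le:words} and Theorem \ref{th:decide}. In particular item 1 implies item 3, and clearly item 2 implies item 1.

Assume item 3. For each statement outside $\Sigma$, Theorem \ref{th:test} gives a finite algebra which satisfies $\Sigma$ and violates the statement. The product of these finitely many algebras and the two-element algebra has independence relation $\Sigma$. Apply Lemma \ref{le:embed}.
\end{proof}

As an example, let $D$ be the lattice of subsets of five variables $p,a,v,b,q$, and write $p$ for $\{p\}$. A statement $u\bot w\vert v$ gives $uw\to^*uvw$. Hence
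\begin{equation} \label{eq:example}
p\bot q\vert v,\quad p\bot v\vert a,\quad v\bot q\vert b,\quad a\bot b\vert\emptyset
\qquad\text{imply}\qquad p\bot q\vert\emptyset,
\end{equation}
by the derivation $pq\to^*pvq\to^*pavbq\to^*ab\to^*\emptyset$, whose last word is the single letter $\emptyset$.

\subsection{Valuation Algebras}

We now drop idempotency and E2. By a \textit{valuation algebra} over $D$ we mean a commutative semigroup with unit and null element, with maps $\epsilon_x$ which satisfy E1, E3, (\ref{eq:absorb}) and $\epsilon_x(1)=1$, and which send only $0$ to $0$. Its independence relation is again defined by (\ref{eq:ci}), and the proof of Lemma \ref{le:ci} remains valid. The algebra is \textit{regular} if for all $\psi$ and $x$ there is a $\chi$ with support $x$ such that $\psi=\psi\cdot\epsilon_x(\psi)\cdot\chi$. Regular algebras are among the candidates named in \citet{kohlas18} for an extension of the theory.

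Our examples imitate linear regression, with a covariance matrix which is not symmetric.

\begin{lemma} \label{le:matrix}
Let $N$ be a finite set with $|N|\geq3$, $R$ a ring with unit, and $A$ an $N\times N$ matrix over $R$. Assume that $A_{vv}=1$, and that $A_{uv}=0$ or $A_{vu}=0$ whenever $u\neq v$. There is a regular valuation algebra over $2^N$ in which, for distinct $u,v,w$,
\begin{enumerate}
\item $u\bot w\vert v$ holds if $A_{uw}=A_{uv}A_{vw}$ and $A_{wu}=A_{wv}A_{vu}$,
\item $u\bot w\vert\emptyset$ holds iff $A_{uw}=A_{wu}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the right module of columns $R^N$, with basis $(\mathbf e_v)$. Use addition as combination and adjoin a null element, fixed by all extraction maps. For $|I|\leq2$ the submatrix of $A$ on $I\times I$ is triangular with unit diagonal. So there is exactly one column $\epsilon_I(\psi)$ which vanishes outside $I$ and satisfies
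\[
(A\,\epsilon_I(\psi))_i=(A\psi)_i\quad\text{for } i\in I .
\]
For $|I|\geq3$ let $\epsilon_I$ be the identity. These maps are linear on $R^N$, and uniqueness gives (\ref{eq:absorb}). E3 follows since they are additive and idempotent. For regularity take $\chi=-\epsilon_I(\psi)$ if $\psi$ is a column; the null element is a trivial case.

We have $\epsilon_v(\mathbf e_w)=\mathbf e_vA_{vw}$. If $A_{uw}=A_{uv}A_{vw}$, this column also satisfies the conditions which define $\epsilon_{\{u,v\}}(\mathbf e_w)$. Then $\epsilon_{\{u,v\}}$ and $\epsilon_v$ agree on $\mathbf e_v$ and $\mathbf e_w$, so that $\epsilon_{\{u,v\}}\epsilon_{\{v,w\}}=\epsilon_v\epsilon_{\{v,w\}}=\epsilon_v$. By symmetry item 1 follows. Finally, $\epsilon_\emptyset$ is the zero map on $R^N$, and $\epsilon_u\epsilon_w$ is the zero map iff $A_{uw}=0$.
\end{proof}

Order the variables of (\ref{eq:example}) as $p,a,v,b,q$. Let $A$ be the upper triangular matrix over the two-element field whose entries on and above the diagonal are $1$, except for $A_{ab}=0$. The premises of (\ref{eq:example}) hold in the resulting algebra, and the conclusion fails. So the independence relation of a finite regular valuation algebra need not be that of any set algebra. The next theorem shows how large the difference is.

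\begin{theorem} \label{th:valuation}
The following problem is undecidable. Given a finite set $N$ of variables, $p,q\in N$, and a set $\Sigma$ of statements $u\bot w\vert v$ and $u\bot w\vert\emptyset$ about single variables, does $p\bot q\vert\emptyset$ hold in every valuation algebra over $2^N$ satisfying $\Sigma$? The same is true for regular valuation algebras.
\end{theorem}

\begin{proof}
It is undecidable whether a generator $g$ of a finitely presented semigroup with zero $o$ equals $o$; see \citet{gurevich84}. Introducing generators for subwords, we may assume that each relation has the form $ab=c$ or $a=c$. Adjoin an identity $e$ and call the resulting monoid $M$. Let $\Gamma$ be the set of generators, including $e$ and $o$. Write the relations as $ab=ce$ or $ae=ce$, and add all relations $ae=ea$. Now all relations have the form $ab=cd$ and hold in $M$. If $g=o$, then for some $m$ they transform $ge^m$ into $oe^m$: pad the words of a derivation with letters $e$ to a common length.

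We construct a directed graph whose vertices are the variables and whose edges have values in $M$. A \textit{triangle} $(u,v,w)$ consists of edges $u\to v\to w$ and $u\to w$ such that the value of the last is the product of the values of the first two. For each triangle listed below, $\Sigma$ contains $u\bot w\vert v$.
\begin{enumerate}
\item The \textit{basic} vertices are the pairs $(a,i)\in\Gamma\times\mathbb Z_{15}$, with letter $a$ and index $i$. There is an edge $(a,i)\to(b,j)$ of value $b$ whenever $j-i\in\{1,2,4,8\}$. For $k=i+8(j-i)$ we have $k-i=j-k\in\{1,2,4,8\}$, and we list the triangle $((a,i),(e,k),(b,j))$. If $b=o$, we also put $(a,i)\bot(b,j)\vert\emptyset$ into $\Sigma$.
\item Let $p=(e,0)$. Add a vertex $q$, with edges from $p$, $(g,1)$ and $(e,2)$ of values $g$, $e$ and $e$. List $(p,(g,1),q)$ and $((g,1),(e,2),q)$.
\item For each path $v_0\to v_1\to v_2\to v_3$ of basic vertices with letters $a_0,\ldots,a_3$ add a new vertex $z$. It has edges from $v_0,v_1,v_2$ of values $a_1a_2$, $a_2$, $e$, and an edge to $v_3$ of value $a_3$. List $(v_2,z,v_3)$, $(v_1,v_2,z)$ and $(v_0,v_1,z)$.
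\item Suppose that two different such paths have the same ends and the same indices, and that their middle letters form the two sides of a relation. Join their vertices $z,z'$ by one edge of value $e$, say $z\to z'$. List $(v_0,z,z')$ and $(z,z',v_3)$.
\end{enumerate}
No sum of one, two or three terms from $\{1,2,4,8\}$ is divisible by $15$. So $v_0,\ldots,v_3$ are distinct in item 3, and the graph has no loops and no pair of opposite edges.

Suppose $g\neq o$. Let $R$ be the monoid ring $\mathbb Z[M]$ modulo the ideal $\mathbb Zo$. Let $A_{uv}$ be the value of the edge $u\to v$, with $1$ on the diagonal and $0$ in all remaining places. For a triangle $(u,v,w)$ we have $A_{uw}=A_{uv}A_{vw}$ and $A_{wu}=A_{wv}=0$. So the regular algebra of Lemma \ref{le:matrix} satisfies $\Sigma$. It violates $p\bot q\vert\emptyset$, because $A_{pq}=g\neq0$.

Suppose $g=o$, and take any valuation algebra satisfying $\Sigma$. Write $w\sim w'$ for $\epsilon_w=\epsilon_{w'}$. By the extraction property, each listed triangle gives $uw\sim uvw$. By items 2 and 1 we have $pq\sim wq$, where $w$ is a path of basic vertices whose letters read $e\,g\,e^m\,e$. Items 3 and 4 give
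\[
v_0v_1v_2v_3\sim v_0v_1v_2zv_3\sim v_0v_1zv_3\sim v_0zv_3,\qquad
v_0zv_3\sim v_0zz'v_3\sim v_0z'v_3 .
\]
So a relation can be applied to any two adjacent inner letters of such a path without changing $\epsilon_w$. We may therefore assume that the letters read $e\,o\,e^m\,e$. By item 1 the first two vertices now contribute the factor $\epsilon_\emptyset$. Hence $\epsilon_p\epsilon_q=\epsilon_\emptyset$ by (\ref{eq:absorb}). Reversing all words gives $\epsilon_q\epsilon_p=\epsilon_\emptyset$. Thus $p\bot q\vert\emptyset$ follows from $\Sigma$ iff $g=o$.
\end{proof}

\section{Limits of Finite Approximation} \label{sec:limits}

\subsection{Non-linear Laws}

We return to idempotent algebras. One repeated variable is enough to defeat Theorems \ref{th:test} and \ref{th:decide}.

\begin{theorem} \label{th:nonlinear}
For a suitable finite $D$, finitely many equations in two variables, only one of which is repeated within a side, define a variety of information algebras with undecidable equational theory. This variety is not generated by its finite members.
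\end{theorem}

\begin{proof}
Take a finitely presented semigroup with generators $\Gamma$ and unsolvable word problem \citep{post47}. Adjoin an identity $e$ to get a monoid $M$. Let $D$ consist of $\top$ and the pairwise incomparable domains $\ell$, $r$ and $a\in\Gamma\cup\{e\}$. Define
\[
g_a=\epsilon_a\epsilon_\ell\epsilon_r(\xi),\qquad
f_a(\zeta)=g_e\cdot\epsilon_r(g_a\cdot\epsilon_\ell(\zeta)),\qquad
f_{wa}(\zeta)=f_a(f_w(\zeta)).
\]
Let $\Lambda$ consist of the equations $f_u=f_v$ for the defining relations $u=v$. If two nonempty words $w,w'$ over $\Gamma$ are equal in $M$, then $f_w=f_{w'}$ follows from $\Lambda$ by substitution.

For the converse take the subsets of $U=M\times M$ under intersection, and adjoin a new null element $0$, different from $\emptyset$ and fixed by all extraction maps. Let $\epsilon_\ell$ and $\epsilon_r$ be saturation with respect to agreement in the first and in the second coordinate. Put $G_a=\{(m,ma):m\in M\}$. Let $\epsilon_a(X)=G_a$ if $X\subseteq G_a$, and $\epsilon_a(X)=U$ otherwise. E3 holds for $\epsilon_a$, since $\epsilon_a(G_a\cap X)=G_a=G_a\cap\epsilon_a(X)$. With $\epsilon_\top=\mathrm{id}$ the other axioms are clear.

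If $\xi$ or $\zeta$ has the value $0$, so has every $f_w$. If $\xi$ is a nonempty set, then every $g_a$ is $U$ and every $f_w$ is the map $\epsilon_r\epsilon_\ell$. If $\xi=\emptyset$, then $g_a=G_a$ and
\[
f_w(X)=\{(mw,mw):(m,m')\in X\text{ for some }m'\}.
\]
So $f_w=f_{w'}$ holds in this algebra iff $w=w'$ in $M$. In particular the algebra satisfies $\Lambda$, and $\Lambda\models f_w=f_{w'}$ iff $w=w'$ in $M$. If the variety were generated by its finite members, a parallel search for proofs and finite counterexamples would solve the word problem.
\end{proof}

\subsection{Computing a Test Instance}

The proof of Lemma \ref{le:pre} gives no bound on the number of classes. This cannot be repaired.

A \textit{lossy channel system} has finitely many states and one queue over a finite alphabet $\Gamma$. It starts in a state $s_0$ with empty queue. A transition changes the state, and either appends a given letter to the queue or removes a given letter from its front. Letters may also vanish from the queue at any time. It is undecidable whether such a system has only finitely many reachable configurations \citep{mayr03}.

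\begin{theorem}
No algorithm computes a test instance from $D$, a finite set of linear laws and a scheme.
\end{theorem}

\begin{proof}
Given a lossy channel system, let $D$ consist of $\top$ and the following pairwise incomparable letters: the states, three markers $p,r,q$, the \textit{plain} letters $a\in\Gamma\cup\{\#\}$, and a \textit{barred} copy $\bar a$ of each plain letter. For a transition from $s$ to $s'$ which appends or removes $c$, take respectively the rule
\[
p\,s\,r\Rightarrow p\,s'\,r\,\bar\#\,\bar c\qquad\text{or}\qquad p\,s\,r\,c\,\#\Rightarrow p\,s'\,r .
\]
Add $\bar a\,b\Rightarrow b\,\bar a$ and $\bar a\,q\Rightarrow a\,q$ for all plain $a,b$. The \textit{code} of a configuration $(s,c_1\ldots c_k)$ is $p\,s\,r\,c_1\#\ldots c_k\#\,q$. We claim that a configuration is reachable iff its code can be derived from $w_0=p\,s_0\,r\,q$.

Transitions are simulated by the rules and losses by deletions, which gives one direction. For the other, consider words $z$ of plain letters, barred letters and $r$. The \textit{content} of $z$ is the sequence of its plain letters, followed by its barred letters in reverse order with the bars removed. Apart from letters $\top$, every word derived from $w_0$ lies in $p^*s^*zq^*$ for some $z$ with content in
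\[
\#^*c_1^*\#^*\ldots c_k^*\#^*,\qquad\text{where $(s,c_1\ldots c_k)$ is reachable.}
\]
Indeed, this property is preserved when a letter is deleted or doubled. The last two kinds of rules leave the content unchanged. A transition rule applies only if the word has exactly one state letter. The first transition rule appends $c\#$ to the content. The second removes an initial $c\#$, so that $c=c_i$ for some $i$ and the rest lies in $\#^*c_{i+1}^*\#^*\ldots c_k^*\#^*$. In both cases the new configuration is reachable. If a code has this form, its queue is a subword of $c_1\ldots c_k$. This proves the claim.

A test instance for $t=\epsilon_{w_0}(\xi)$ provides a finite automaton for the words $w$ such that $t\leq\epsilon_w(\xi)$ follows from the laws. By Lemma \ref{le:words} and the claim, we would obtain an automaton for the codes of the reachable configurations. We could then decide whether there are finitely many.
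\end{proof}

\section{Conclusion}

Over finitely many domains, the equational consequences of linear laws are determined by finite information algebras, and those of a quasi-separoid by finite set algebras. Under finitely many linear laws, the correctness of a scheme and the existence of a local scheme are decidable. The same approximation gives finite counterexamples for typed dependencies when the premises have acyclic bodies and the conclusion has an acyclic head. Decidability is lost if laws may repeat a variable on the more informative side, if the bodies may contain a cycle of length two, or if idempotency is given up.

We have not settled whether Theorem \ref{th:dep} remains true for conclusions with a cyclic head. Such a head is not described by a collect scheme, so the proof does not apply. For infinite $D$ and infinitely many laws, Lemma \ref{le:higman} is not available, and it is open which conditions on the domains could replace finiteness.

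\end{document}
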